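# The Limits of Strong Implementability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nöldeke and Samuelson (2018) generalize quasilinearity by requiring every implementable assignment to be strongly implementable, that is, implementable at every utility level. We show that no algorithm can check the implications of this requirement. With three decisions and a finite but unrestricted number of types, it is undecidable whether a given set of assignments is the implementable set of some utility function, with or without the requirement. It is also undecidable whether finitely many observed strict choices are consistent with the requirement. Both problems remain undecidable when the marginal utility of money is confined to any given neighborhood of one, whereas under quasilinearity both are linear programs. An example with six types shows that stable matches can be independent of the division of utility without being the surplus-maximizing matches of any quasilinear model.

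**Keywords:** Strong Implementability, Imperfectly Transferable Utility, Two-Sided Matching, Revealed Preference, Undecidability

***JEL* Classification Numbers:** C62, C78, D82, D86.

## 1 Introduction

When utility is quasilinear, one knows in advance what a set of implementable assignments can look like. With finitely many types and decisions, it consists of the assignments that maximize some surplus function, given the number of types taking each decision (Shapley and Shubik, 1972; Rochet, 1987). A linear program determines whether a proposed set has this form.

Nöldeke and Samuelson (2018) show that much of the theory survives without quasilinearity. In particular, pairwise stable outcomes exist whatever utility is prescribed for one of the agents. However, an assignment may now be implementable at some utility levels and not at others. They therefore single out the preferences under which every implementable assignment is *strongly* implementable. This property follows from quasilinearity and from strict single crossing, and it makes a principal's participation constraint bind. Their Remark 5 raises the possibility that it also yields a sharper characterization of implementable assignments, as single crossing does. (We use the numbering of their version of October 29, 2017.)

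This paper shows that the sets of implementable assignments arising under strong implementability have no description that an algorithm can check. To each Diophantine equation we associate a finite set of assignments to three decisions. If the equation is solvable in positive integers, this set is the implementable set of a nearly quasilinear utility function under which all its members are strongly implementable. Otherwise it is not the implementable set of any utility function in the model. Neither the number of decisions nor the departure from quasilinearity can be reduced: the question we encode is decidable for two decisions and for exactly quasilinear utility.

The reason lies in the compensation that makes an agent willing to switch decisions. Under quasilinearity, compensation adds a constant to the price, and these operations commute. With income effects they need not commute, and incentive constraints then restrict their compositions in ways rich enough to express integer arithmetic.

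Section 2 presents the model. Section 3 gives the six-type example, states the main result, and draws two further conclusions. First, the true statements of the form "every utility function implements one of the following assignments" cannot be listed by an algorithm. This limits the possible extensions of Nöldeke and Samuelson's existence theorem. Second, strong implementability has no algorithmic revealed-preference test, although it lies between two hypotheses that have simple ones. Section 4 proves the main result, and Section 5 discusses its scope.

The closest subsequent work is Tian and Hu (2024), who characterize implementability and strong implementability by extending cyclical monotonicity. Kazumura, Mishra, and Serizawa (2020) give a monotonicity characterization of incentive compatibility on rich non-quasilinear domains. Those results take preferences as given. We ask which behavior is compatible with *some* preferences, as do Afriat (1967), Brown and Matzkin (1996), and Echenique, Lee, Shum, and Yenmez (2013), all of whom obtain finite tests in their settings. The sources of our mathematical tools are identified in Remarks 2 and 3.

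## 2 Implementation

### 2.1 Basic Ingredients

There are a set $X$ of types, a set $Y$ of decisions, and a *generating function* $\phi:X\times Y\times\mathbb R\to\mathbb R$. The following finite version of Nöldeke and Samuelson's assumption is maintained throughout.

**Assumption 1.** *The sets $X$ and $Y$ are finite and nonempty. Each function $\phi(x,y,\cdot)$ is continuous, strictly decreasing, and onto $\mathbb R$.*

**Principal-agent model.** Type $x$ obtains utility $\phi(x,y,v)$ from taking decision $y$ at price $v$.

**Matching model.** A buyer of type $x$ obtains $\phi(x,y,v)$ from a match with a seller of type $y$ who receives utility $v$.

We call $\phi$ *quasilinear* if $\phi(x,y,v)=f(x,y)-v$ for some $f$. We call it *$\varepsilon$-quasilinear* if

$$\frac1{1+\varepsilon}\le\frac{\phi(x,y,v)-\phi(x,y,v')}{v'-v}\le1+\varepsilon\qquad\text{for all }x,\ y,\text{ and }v<v'.\tag{1}$$

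Let $\mathcal G$ be the group of increasing homeomorphisms of $\mathbb R$, with $gh$ denoting composition. Write $g>h$ if $g(v)>h(v)$ for *every* $v$, and define $\ge$ in the same way. Composition on either side preserves these relations. We use the standard fact that every $g>\mathrm{id}$ is conjugate in $\mathcal G$ to $v\mapsto v+1$.

The *compensation map* $T^x_{yy'}\in\mathcal G$ is defined by $\phi(x,y,v)=\phi(x,y',T^x_{yy'}(v))$. Thus

$$\phi(x,y,v)\ge\phi(x,y',v')\iff v'\ge T^x_{yy'}(v).\tag{2}$$

### 2.2 Assignments and Implementability

A tariff $\boldsymbol v\in\mathbb R^Y$ *implements* an assignment $\boldsymbol y\in Y^X$ if $\boldsymbol y(x)$ maximizes $\phi(x,y,\boldsymbol v(y))$ for each $x$. It does so *strictly* if each maximizer is unique. Let $\mathcal A(\phi)$ be the set of implementable assignments. If we delete some types, the implementable assignments of the smaller model are exactly the restrictions of those in $\mathcal A(\phi)$.

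An assignment is *strongly implementable* if, for every $(x_0,u_0)\in X\times\mathbb R$, it is implemented by a tariff giving type $x_0$ utility $u_0$. Equivalently, the price of any one decision used by the assignment can be set arbitrarily. We say that $\phi$ has the *strong implementability property* if every member of $\mathcal A(\phi)$ is strongly implementable.

The *quota* of $\boldsymbol y$ is the vector $(|\boldsymbol y^{-1}(y)|)_{y\in Y}$. An assignment is *$f$-optimal* if it maximizes the surplus $\sum_x f(x,\boldsymbol y(x))$ among the assignments with its quota.

**Lemma 1.** *Let Assumption 1 hold.*

*[1.1] For every quota and every $(x_0,u_0)$, some tariff implements an assignment with that quota and gives $x_0$ utility $u_0$.*

*[1.2] If $\phi(x,y,v)=f(x,y)-v$, then $\mathcal A(\phi)$ is the set of $f$-optimal assignments.*

*[1.3] If $f$ is integer valued and $|\phi(x,y,v)-f(x,y)+v|<1/(2|X|)$ everywhere, then every member of $\mathcal A(\phi)$ is $f$-optimal.*

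*Proof.* Proposition 6 of Nöldeke and Samuelson (2018) gives, for any two measures of equal mass on $X$ and $Y$, a coupling and a tariff such that the coupling is supported on optimal choices and $x_0$ obtains $u_0$. Apply it to the counting measure and the quota. By integrality of the transportation polytope, the support of the coupling contains an assignment with that quota. This proves [1.1].

Statement [1.2] is the finite case of Rochet (1987, Theorem 1).

For [1.3], compare an implemented assignment with another of the same quota and add the incentive constraints. Prices cancel, so the second assignment has a surplus advantage of less than one. By integrality it has none. ■

A *cycle* consists of $k\ge2$ distinct types $x_1,\dots,x_k$ and distinct decisions $y_1,\dots,y_k$, with indices read modulo $k$. It *leads from $\boldsymbol y$ to $\boldsymbol y'$* if $\boldsymbol y(x_i)=y_i$ and $\boldsymbol y'(x_i)=y_{i+1}$ for all $i$. When two assignments have the same quota, the types on which they differ can be partitioned into such cycles.

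The *transport* of the cycle is $H=T^{x_k}_{y_ky_1}\cdots T^{x_1}_{y_1y_2}$. By (2),

$$\begin{aligned}H(\boldsymbol v(y_1))&\le\boldsymbol v(y_1)&&\text{if }\boldsymbol v\text{ implements }\boldsymbol y,\\ H(\boldsymbol v(y_1))&\ge\boldsymbol v(y_1)&&\text{if }\boldsymbol v\text{ implements }\boldsymbol y'.\end{aligned}\tag{3}$$

### 2.3 Sorting Rules

A *sorting rule* is a set $\mathcal R\subseteq Y^X$ containing exactly one assignment for each quota. The generating function $\phi$ *realizes* $\mathcal R$ if $\mathcal A(\phi)=\mathcal R$, and $\mathcal R$ is *realizable* if some $\phi$ does so.

In the matching model, take one buyer of each type and let the quota count the sellers of each type. A sorting rule then says who matches with whom in each such market. It is realized when these are the only pairwise stable matches, however utility is divided between the two sides.

**Lemma 2.** *Let Assumption 1 hold and let $\mathcal R$ be a sorting rule. The following are equivalent.*

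*[2.1] $\mathcal A(\phi)\subseteq\mathcal R$.*

*[2.2] $\phi$ realizes $\mathcal R$.*

*[2.3] $\phi$ has the strong implementability property and every member of $\mathcal R$ is strictly implementable.*

*In this case, every tariff implementing an assignment is a limit of tariffs implementing it strictly.*

*Proof.* By Lemma 1.1, statement [2.1] is equivalent to [2.2] and implies the strong implementability property.

To obtain strictness, let $\boldsymbol v$ implement $\boldsymbol y$. Draw an arc from $\boldsymbol y(x)$ to $y\ne\boldsymbol y(x)$ whenever $x$ is indifferent between them. A directed cycle would give a second implementable assignment with the same quota. Hence, if there are any arcs, some decision has an incoming arc and no outgoing arc. Raising its price by an arbitrarily small amount preserves implementation, removes an arc, and creates none. Repeating this step proves [2.3] and the final claim.

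Now suppose [2.3] holds and $\boldsymbol y'\in\mathcal A(\phi)\setminus\mathcal R$. Let $\boldsymbol y\in\mathcal R$ have the same quota, let $\boldsymbol v$ implement $\boldsymbol y$ strictly, and take a cycle leading from $\boldsymbol y$ to $\boldsymbol y'$. Strictness gives $H(\boldsymbol v(y_1))<\boldsymbol v(y_1)$. But $\boldsymbol y'$ uses $y_1$ and is strongly implementable, so it can be implemented with $y_1$ priced at $\boldsymbol v(y_1)$. This contradicts (3). ■

## 3 Realizable Sorting Rules

### 3.1 Sorting without a Surplus

**Remark 1 (Two Benchmarks).** By Lemma 1.2, a sorting rule has a quasilinear realization if and only if some $f$ makes each of its members the unique $f$-optimal assignment with its quota. This is a finite system of linear inequalities in $f$.

If $Y=\{1,2\}$, every realizable rule has a quasilinear realization. To see this, set $\boldsymbol v(1)=0$ and number the types so that $T^{x_i}_{12}(0)$ is nonincreasing in $i$. For each $k=0,\dots,|X|$, a suitable price $\boldsymbol v(2)$ implements the assignment giving decision 2 to the first $k$ types. These assignments exhaust the rule, which is therefore realized by $f(x_i,1)=0$ and $f(x_i,2)=-i$. ■

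A third decision changes the picture.

**Example 1.** Let $Y$ be the integers modulo 3 and let $X=\{x_k,x_k':k\in Y\}$. For $j=0,1,2$, put

$$\phi(x_k,k+j,v)=\alpha_j-g_j(v),\qquad\phi(x_k',k+j,v)=\alpha_j'-g_j(v),$$

where $\alpha=(3,1,0)$, $\alpha'=(-10,1,-\eta)$, and

$$g_0(v)=v+\delta\sin2\pi v,\qquad g_1(v)=v+\delta\cos2\pi v,\qquad g_2(v)=v.$$

Choose first $\delta>0$ and then $\eta>0$ sufficiently small. Appendix A.1 shows that $\mathcal A(\phi)$ is a sorting rule with no quasilinear realization. Thus $\phi$ has the strong implementability property, but no surplus function selects exactly its matches. ■

**Remark 2 (Independence of Distribution).** In public-good economies, independence of the efficient allocation from the distribution of utility is closely tied to transferable utility (Bergstrom and Cornes, 1983). Example 1 shows that in finite matching markets it does not even imply transferable-utility behavior. The cyclic obstruction is of the kind found in non-regular triangulations of the product of simplices $\Delta^2\times\Delta^5$ (Sturmfels, 1996; Santos, 2005). What the example adds is that preferences can sustain such a pattern at all utility levels. ■

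### 3.2 Undecidability

Section 4 proves:

**Proposition 1.** *Let $Y=\{1,2,3\}$. There is an algorithm that takes a multivariate polynomial $P$ with integer coefficients and a rational $\varepsilon\in(0,1]$, and returns a finite set $X$, a function $f:X\times Y\to\mathbb Z$, and a sorting rule $\mathcal R$ with the following properties.*

*[1.1] If $P$ has no zero in positive integers, then no generating function satisfying Assumption 1 realizes $\mathcal R$.*

*[1.2] If $P$ has a zero in positive integers, then $\mathcal R$ is realized by an $\varepsilon$-quasilinear $\phi$ with $|\phi(x,y,v)-f(x,y)+v|\le\varepsilon$ everywhere.*

By the Davis–Putnam–Robinson–Matiyasevich theorem (Davis, 1973), no algorithm decides whether $P$ has a zero in positive integers. The polynomials that have one are recursively enumerable, so those that have none are not. We obtain:

**Corollary 1.** *It is undecidable whether a sorting rule with three decisions is realizable. For each fixed $\varepsilon>0$, it is also undecidable whether it has an $\varepsilon$-quasilinear realization.*

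By Lemma 2, requiring the strong implementability property changes neither question. By Remark 1, the corollary fails for two decisions and for $\varepsilon=0$.

### 3.3 Existence Theorems and Revealed Preference

Call a set of assignments *unavoidable* if it meets $\mathcal A(\phi)$ for every $\phi$. Nöldeke and Samuelson's existence theorem says that the assignments with a given quota form an unavoidable set. One might hope to find all existence theorems of this form.

For quasilinear utility this is possible, because implementability of each assignment is a finite list of linear inequalities in $f$. In general it is not. By Lemma 2, the complement of a sorting rule is unavoidable exactly when the rule is not realizable. Hence:

**Corollary 2.** *The pairs $(X,\mathcal L)$ in which $X$ is finite and $\mathcal L\subseteq\{1,2,3\}^X$ is unavoidable are not recursively enumerable. Consequently, no sound and effective proof system proves every true statement of unavoidability.*

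Next, let a *data set* be a finite list $(\boldsymbol v^t,\boldsymbol y^t)$ of integer tariffs and assignments. It is *rationalized* by $\phi$ if each $\boldsymbol v^t$ strictly implements $\boldsymbol y^t$.

Rationalizability by a quasilinear function is a linear program. Rationalizability by an unrestricted function is an acyclicity test. For each type, the revealed strict preferences together with the preference for lower prices must be acyclic on the observed decision-price pairs, in which case one assigns utilities to these pairs and interpolates. For the intermediate hypothesis, Appendix A.2 proves:

**Corollary 3.** *It is undecidable whether a data set with three decisions is rationalized by a generating function with the strong implementability property. For each fixed $\varepsilon>0$, the same is true if the function must also be $\varepsilon$-quasilinear. In both cases, the data sets that refute the hypothesis are not recursively enumerable.*

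## 4 From Polynomials to Sorting Rules

The proof of Proposition 1 has three parts. Section 4.1 builds sorting rules that impose inequalities on products of three compensation maps. Section 4.2 uses these to impose arbitrary inequalities in $\mathcal G$. Section 4.3 uses those to express arithmetic.

### 4.1 Diagrams

A *diagram* consists of:

- a finite simple graph with at least one edge;
- a color $\kappa(z)\in Y=\{1,2,3\}$ for each vertex $z$, with adjacent vertices colored differently;
- a cyclic orientation of *every* triangle of the graph.

A *labeling* gives each ordered pair of adjacent vertices a map $g_{zz'}\in\mathcal G$, with $g_{z'z}=g_{zz'}^{-1}$. The *transport* along a walk is the composition of its labels in the order traversed. A labeling is *positive* if each oriented triangle $z\to z'\to z''\to z$ has transport

$$g_{z''z}\,g_{z'z''}\,g_{zz'}>\mathrm{id}.$$

Changing the starting vertex conjugates the transport, so the condition does not depend on it. A labeling is *$\varepsilon$-small* if every label $g$ has $g-\mathrm{id}$ bounded and all difference quotients in $[1/(1+\varepsilon),1+\varepsilon]$.

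**Proposition 2.** *From a diagram one can compute a set $X$, a function $f:X\times Y\to\mathbb Z$, and a sorting rule $\mathcal R$ such that:*

*[2.1] If $\mathcal R$ is realizable, then the diagram has a positive labeling.*

*[2.2] If $\varepsilon>0$ and the diagram has an $\varepsilon$-small positive labeling, then $\mathcal R$ is realized by an $\varepsilon$-quasilinear $\phi$ with $|\phi(x,y,v)-f(x,y)+v|\le\varepsilon$ everywhere.*

*Proof.* The types are the edges of the graph. Give the vertices and edges distinct powers of ten as weights $\omega$, with every edge heavier than every vertex. Set

$$f(x,y)=\begin{cases}\omega(z)&\text{if }x\text{ has an endpoint }z\text{ of color }y,\\-\omega(x)&\text{otherwise.}\end{cases}\tag{4}$$

An assignment is *forward* on a triangle if it gives each of the three edges the color of its head. It is *backward* if it gives each the color of its tail. These two bijections from the triangle's edges to $Y$ have the same positive surplus. Each of the other four gives some edge its missing color and has negative surplus.

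Let $\mathcal R$ be the set of $f$-optimal assignments that are backward on no triangle.

*Step 1: Ties occur only on triangles.* The surplus gain of a cycle is $\sum_i[f(x_i,y_{i+1})-f(x_i,y_i)]$. This sum has at most six terms, each plus or minus a power of ten. It therefore vanishes only if the coefficient of each power vanishes.

The weight $\omega(x_i)$ occurs at most once, so it must not occur at all. Hence the endpoints of $x_i$ have colors $y_i$ and $y_{i+1}$. Cancellation of the vertex weights then forces $x_{i-1}$ and $x_i$ to share their endpoint of color $y_i$. As the graph is simple, the cycle is a triangle, and it exchanges the forward and backward bijections.

*Step 2: $\mathcal R$ is a sorting rule.* Two distinct $f$-optimal assignments with the same quota differ by cycles whose gains are nonpositive and sum to zero. By Step 1, one of the two assignments is backward on a triangle. So $\mathcal R$ has at most one member for each quota.

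Next, an $f$-optimal assignment is forward or backward on at most one triangle. Indeed, let $\boldsymbol v$ implement it under $f(x,y)-v$, and let $z_1,z_2,z_3$ be the vertices of such a triangle, indexed by color. Switching between forward and backward leaves surplus unchanged, so all three types are indifferent to the switch. Thus $\omega(z_i)-\omega(z_j)=\boldsymbol v(i)-\boldsymbol v(j)$ for all $i,j$, and these differences determine the vertices.

It follows that an $f$-optimal assignment outside $\mathcal R$ becomes a member of $\mathcal R$ when its backward triangle is switched to forward. So $\mathcal R$ has a member for each quota.

*Step 3: Proof of [2.1].* Let $\phi$ realize $\mathcal R$, and put $g_{zz'}=T^x_{\kappa(z)\kappa(z')}$ for $x=\{z,z'\}$. Restrict the model to the three edges of a triangle. An implementable bijection extends to a member of $\mathcal R$. It therefore maximizes surplus among the six bijections and is not backward, so it is forward.

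By Lemma 1.1, the forward bijection is strongly implementable in the restricted model. By (3), the triangle's transport satisfies $H(s)\ge s$ for every $s$. If $H(s)=s$ for some $s$, the three incentive constraints used in (3) all bind at the corresponding tariff. That tariff would then implement the backward bijection as well. Hence $H>\mathrm{id}$.

*Step 4: Proof of [2.2].* Replace every label $g$ by $v\mapsto g(Mv)/M$. This preserves positivity and the bounds on difference quotients. For large $M$ it gives $|g-\mathrm{id}|<\min\{\varepsilon,1/(2|X|)\}$.

For each edge $x$, fix an order $z,z'$ of its endpoints, let $y$ be its missing color, and define

$$\begin{aligned}\phi(x,\kappa(z),v)&=-g_{zz'}(v-\omega(z)),\\ \phi(x,\kappa(z'),v)&=\omega(z')-v,\\ \phi(x,y,v)&=-\omega(x)-v.\end{aligned}\tag{5}$$

This function satisfies the required bounds. By Lemma 1.3, it implements only $f$-optimal assignments.

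Given a tariff, write $s_z=\boldsymbol v(\kappa(z))-\omega(z)$. For either order of its endpoints, type $\{z,z'\}$ weakly prefers $\kappa(z)$ to $\kappa(z')$ exactly when $s_{z'}\ge g_{zz'}(s_z)$. Implementing a backward triangle would therefore give $s_z\ge H(s_z)$, contrary to positivity. Thus $\mathcal A(\phi)\subseteq\mathcal R$, and Lemma 2 applies. ■

### 4.2 Systems of Inequalities

A *system* is a finite nonempty list of inequalities $w>w'$, where $w$ and $w'$ are words in finitely many unknowns and their inverses. It is *solvable* if some elements of $\mathcal G$ satisfy all of them. Appendix A.3 proves:

**Proposition 3.** *From a system and a rational $\varepsilon\in(0,1]$ one can compute a diagram such that:*

*[3.1] If the diagram has a positive labeling, then the system is solvable.*

*[3.2] If the system is solvable, then the diagram has an $\varepsilon$-small positive labeling.*

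Each unknown becomes a long loop, and each inequality becomes a finely triangulated rectangle glued to these loops. The difficulty in [3.2] is that the fineness must be chosen before a solution is known. We handle this by showing that every solvable system has a solution whose Lipschitz constants are bounded in terms of the number of unknowns alone.

### 4.3 Arithmetic

Appendix A.4 proves:

**Proposition 4.** *From a polynomial $P$ with integer coefficients one can compute a system that is solvable if and only if $P$ has a zero in positive integers.*

One unknown serves as the unit translation, and a number is represented by the average distance that another unknown moves points. Composition approximately adds such numbers, and conjugation multiplies them.

The main task is to force integer values using only strict inequalities. The maps $\lfloor v\rfloor$ and $\lfloor v\rfloor+3/4$ show how: they are far apart, but their iterates move at the same average speed. We show that a gap this large is compatible with equal speeds only when the speed is an integer.

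*Proof of Proposition 1.* Apply Propositions 4, 3, and 2 in turn. If the resulting rule is realizable, then Propositions 2.1, 3.1, and 4 give a zero of $P$. If $P$ has a zero, then Propositions 4, 3.2, and 2.2 give the required $\phi$. ■

**Remark 3 (Related Constructions).** Encoding multiplication by three-term incidences goes back to von Staudt. Kühne and Yashfe (2022) use it to prove undecidability of a matroid representation problem. Our rectangles are van Kampen diagrams with inequalities in place of equations, and tiled surfaces play a related role in Fomin and Pylyavskyy (2023).

If the inequalities of a system need to hold only at a single point, solvability is decidable (Holland and McCleary, 1979; Colacito and Metcalfe, 2019). Glass and Gurevich (1983) prove undecidability of the word problem for lattice-ordered groups, but use equations and lattice operations, which our systems lack. Geser (1997) proves a related result for monotone interpretations of term rewriting systems over the natural numbers.

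The locking of translation numbers at rational values is classical; see Calegari and Walker (2011). Calegari (2006) uses group relations to force arithmetic conditions on rotation numbers. We are not aware of an earlier proof of Proposition 4. ■

## 5 Discussion

### 5.1 Scope

The undecidable questions ask whether a suitable generating function exists. They do not concern implementability under a *given* function, for which the characterization of Tian and Hu (2024) is available.

The number of types must be allowed to grow, since for fixed $X$ there are only finitely many sorting rules. The functions in Proposition 1 are Lipschitz, and we make no claim that they are smooth or concave in money. We also leave open whether the realizable rules are recursively enumerable.

### 5.2 Conclusion

Quasilinearity makes implementability independent of utility levels, and it also describes the implementable assignments through finitely many numbers. Strong implementability retains the first feature but not the second. Already with three decisions and arbitrarily small income effects, an effective description of the possible implementable sets requires some further restriction on preferences, such as single crossing.

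## Appendix

### A.1 Details for Example 1

Let $m_j=g_{j+1}^{-1}g_j$, with indices modulo 3. The maps $g_j$ commute with integer translations. At $\eta=0$, the compensation map from $y=k+j$ to $y+1$ is therefore $m_j$ plus the following integer:

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $x_k$ | $-2$ | $-1$ | $3$ |
| $x_k'$ | $11$ | $-1$ | $-10$ |

*Step 1: No cycle has a transport with a fixed point.* At $\delta=\eta=0$ every transport is an integer translation. Transports commute with integer translations and depend continuously on $(\delta,\eta)$. So only cycles whose integer is zero need attention.

Such a cycle of length two involves $x_k,x_k'$ and the decisions $k+1,k+2$. Its transport has no fixed point because

$$T^{x_k'}_{k+1,k+2}=T^{x_k}_{k+1,k+2}-\eta.\tag{6}$$

After reversing it if necessary, a cycle of length three moves each of its types from some $y$ to $y+1$. The only triples of table entries with sum zero are $(-2,-1,3)$ and $(11,-1,-10)$. Thus each $j$ occurs once, and the entries for $j=0$ and $j=2$ come from the same row.

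If $j$ increased by one at each step, then $k=y-j$ would be constant and one type would appear twice. Hence $j$ decreases by one at each step. At $\eta=0$ the transport is then conjugate to $m_1m_2m_0=g_1g_0^{-1}g_1^{-1}g_0$, and so to $(g_1g_0)^{-1}g_0g_1$. Taylor expansion gives, uniformly in $v$,

$$g_0g_1(v)-g_1g_0(v)=2\pi\delta^2+O(\delta^3).$$

The transport therefore exceeds the identity for small $\delta$. By periodicity, it still does for sufficiently small $\eta$.

By (3) and the intermediate value theorem, no two implementable assignments have the same quota. With Lemma 1.1, this makes $\mathcal A(\phi)$ a sorting rule.

*Step 2: There is no quasilinear realization.* Suppose $f(x,y)-v$ realizes this rule. For $x\in\{x_k,x_k'\}$, put $\Delta_j(x)=f(x,k+j+1)-f(x,k+j)$.

Consider bijections from $(x_k',x_{k+1},x_{k+2})$ to $Y$. At $\delta=\eta=0$, the bijections $(k+1,k,k+2)$ and $(k+2,k+1,k)$ have surplus 4, and the others have surplus at most 3. The cycle leading from the first to the second has transport greater than the identity by Step 1. By (3) and Lemma 1, the second is the only implementable bijection. Hence

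$$\Delta_1(x_k')+\Delta_2(x_{k+1})+\Delta_0(x_{k+2})>0.$$

By (6), assigning $(x_k,x_k')$ to $(k+1,k+2)$ is not implementable, so $\Delta_1(x_k)>\Delta_1(x_k')$. Substituting and summing over $k$ gives $\sum_k\sum_j\Delta_j(x_k)>0$. But each inner sum is zero. ■

### A.2 Proof of Corollary 3

We may take $\varepsilon\le1$ rational. Apply Proposition 1 to $P$ and $\varepsilon/3$, and list the members of $\mathcal R$ as $\boldsymbol y^1,\boldsymbol y^2,\dots$. Put $B=2\max|f|+2$ and choose an integer $N\ge6(2B+4)/\varepsilon$. The data set pairs $\boldsymbol y^t$ with the tariff $(tN,tN,tN)$.

If a function with the strong implementability property rationalizes the data, then it realizes $\mathcal R$ by Lemma 2. So $P$ has a zero.

Conversely, suppose $P$ has a zero, and take $\phi$ from Proposition 1.2. Implement $\boldsymbol y^t$ with one used decision priced at $tN$. The incentive constraints imply that all prices are at least $tN-B$ and that the prices of used decisions are at most $tN+B$. Capping the other prices at $tN+B+1$ preserves implementation, since any decision at that price is strictly worse than the one priced at $tN$. By Lemma 2, some tariff $\boldsymbol w^t$ with $|\boldsymbol w^t(y)-tN|\le B+2$ for all $y$ implements $\boldsymbol y^t$ strictly.

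Let $\rho_y$ interpolate linearly between the values $\rho_y(tN)=\boldsymbol w^t(y)$, with slope one beyond the first and last of them. Its slopes lie in $[1-\varepsilon/6,1+\varepsilon/6]$. The function $\phi(x,y,\rho_y(v))$ is therefore $\varepsilon$-quasilinear, and it rationalizes the data. It still realizes $\mathcal R$, so it has the strong implementability property.

Under either hypothesis, then, the data are rationalizable exactly when $P$ has a zero. ■

### A.3 Proof of Proposition 3

For $g\in\mathcal G$ and $t\in[0,1]$, let

$$\|g\|=\sup_{v<v'}\left|\log\frac{g(v')-g(v)}{v'-v}\right|,\qquad[g]_t=(1-t)\,\mathrm{id}+tg.$$

Then $\|gh\|\le\|g\|+\|h\|$ and $\|g^{-1}\|=\|g\|$. Moreover,

$$\|[g]_t[h]_t^{-1}\|\le\|gh^{-1}\|,\qquad\|[g]_t[g]_s^{-1}\|\le e^{\|g\|}|t-s|.\tag{7}$$

To see this, note that $\|gh^{-1}\|$ is the supremum of $|\log(r/r')|$, where $r$ and $r'$ are the difference quotients of $g$ and $h$ on a common interval. The ratio $(1-t+tr)/(1-t+tr')$ lies between $1$ and $r/r'$, which gives the first bound. The derivative of $\log(1-t+tr)$ in $t$ is at most $\max\{r,1/r\}$ in absolute value, which gives the second.

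Let $\mathcal G_b$ be the subgroup of maps with $g-\mathrm{id}$ bounded. It is closed under $g\mapsto[g]_t$. The next lemma is a version of a known averaging argument (Deroin, Kleptsyn, and Navas, 2007; Deroin, 2013).

**Lemma 3.** *A solvable system with $m$ unknowns has a solution in $\mathcal G_b$ in which every unknown satisfies $\|g\|\le\log4m$.*

*Proof of Lemma 3.* Take a solution. The pointwise maximum of $v+1$, the unknowns, and their inverses is an element of $\mathcal G$ exceeding the identity. Conjugate the solution so that this maximum becomes $v+1$. Every unknown then satisfies $|g-\mathrm{id}|\le1$.

Let $\Theta=\frac12\sum_w(4m)^{-|w|}w$, summing over all strings in the $2m$ letters $g^{\pm1}$, including the empty string. The coefficients sum to one and $|w-\mathrm{id}|\le|w|$. So the series for $\Theta-\mathrm{id}$ converges uniformly, and $\Theta\in\mathcal G_b$.

For a letter $g$, the strings $wg$ form a subset of all strings. Hence

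$$\Theta g(v')-\Theta g(v)\le4m\,[\Theta(v')-\Theta(v)]\qquad\text{for }v<v'.$$

The maps $\Theta g\Theta^{-1}$ form the required solution. ■

*Step 1: The diagram.* The inequality $w>w'$ is equivalent to $(w'^{-1}w)^2>\mathrm{id}$. So we may assume that each inequality reads $w>\mathrm{id}$, where $w$ is a string of positive even length. Let $L$ be the greatest length, let $\Lambda=4m$, and choose an even integer $K>6\Lambda^{L+1}/\varepsilon$.

Add two dummy unknowns $d$ and $d'$. Take a base vertex and, for each unknown, a loop of $K$ edges through it, with the loops otherwise disjoint. A string determines a closed walk: read it from right to left, traversing the loop of $g$ forward for $g$ and backward for $g^{-1}$.

For each inequality $w>\mathrm{id}$, take the grid with vertices $(i,j)$, where $0\le i\le I=|w|K$ and $0\le j\le2K$. Glue its boundary to the loops as follows:

- the top, from left to right, follows the walk of $w$;
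- each vertical side follows the walk of $d^{-1}d$;
- the bottom follows the walk of $(d'^{-1}d')^{|w|/2}$.

The resulting graph is bipartite, and we color it with 2 and 3. An interior grid vertex has two boundary neighbors only next to a corner. Those neighbors lie on different loops and differ from the base vertex. Hence the graph is simple, and every cell has four distinct vertices.

Orient each cell clockwise. Add a center of color 1 to each cell and join it to the cell's four vertices. Every triangle of the graph consists of a center and a side of its cell, and we orient it in agreement with that side. Each edge not on a loop lies in exactly two triangles, which traverse it in opposite directions.

*Step 2: Proof of [3.1].* Given a positive labeling, interpret each unknown as the transport around its loop. The transport around a cell is conjugate to the product of its four triangle transports, so it exceeds the identity. Equivalently, crossing a cell by going up and then right gives a larger transport than going right and then up.

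Applying this one cell at a time, the transport along the left side and top of a rectangle exceeds that along its bottom and right side. The three dummy sides have transport $\mathrm{id}$. Thus $w>\mathrm{id}$.

*Step 3: A weakly positive labeling.* Take a solution as in Lemma 3, and set $d=d'=\mathrm{id}$. Label the $k$th edge of the loop of $g$ by $[g]_{k/K}[g]_{(k-1)/K}^{-1}$. The loop has transport $g$, and by (7) each label has norm at most $\Lambda/K$.

In the rectangle for $w$, let $W_i$ be the transport along the first $i$ edges of the top. Then $W_0=\mathrm{id}$ and $W_I=w$. Each $W_i$ is a map $[g]_{k/K}$ composed with at most $L$ letters, so $\|W_i\|\le(L+1)\log\Lambda$. Put

$$G_{(i,j)}=[W_i]_{j/(2K)}.$$

Label each grid edge $z\to z'$ by $G_{z'}G_z^{-1}$, except that edges on the right side keep the label $\mathrm{id}$. This agrees with the loop labels on all four sides. By (7), every label has norm at most $\Lambda^{L+1}/K$.

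Cells outside the last column have transport $\mathrm{id}$. For the cell with lower left corner $z=(I-1,j)$, going up and then right gives $[w]_{(j+1)/(2K)}G_z^{-1}$, while going right and then up gives $[w]_{j/(2K)}G_z^{-1}$. Since $w>\mathrm{id}$, this cell has transport greater than the identity.

For a cell $z_1\to z_2\to z_3\to z_4\to z_1$ with center $o$, set $g_{oz_1}=\mathrm{id}$ and $g_{oz_{k+1}}=g_{z_kz_{k+1}}g_{oz_k}$ for $k=1,2,3$. Three of its triangles then have transport $\mathrm{id}$, and the fourth has the transport of the cell. All labels lie in $\mathcal G_b$ and have norm at most

$$3\Lambda^{L+1}/K<\varepsilon/2\le\log(1+\varepsilon).$$

*Step 4: Proof of [3.2].* Suppose a triangle with transport greater than the identity shares a non-loop edge with a triangle whose transport is the identity. Let the first traverse that edge as $z\to z'$, and let $H$ be its transport starting at $z$.

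Replace $g_{zz'}$ by $g_{zz'}[H]_t^{-1}$, where $0<t<1$. The two transports starting at $z$ become $H[H]_t^{-1}$ and $[H]_t$, and both exceed the identity. No other triangle is affected. The label remains in $\mathcal G_b$, and by (7) its norm increases by at most $te^{\|H\|}$.

Each rectangle contains a triangle with transport greater than the identity, and its triangles are connected across non-loop edges. Finitely many replacements therefore make the labeling positive. Taking $t$ small at each step keeps all norms below $\log(1+\varepsilon)$. ■

### A.4 Proof of Proposition 4

Write $P=0$ as $P^++1=P^-+1$, where $P^+$ and $P^-$ have nonnegative coefficients. Introducing variables for intermediate values gives an equivalent finite list of conditions

$$n_k=n_i+n_j\qquad\text{or}\qquad n_k=n_in_j$$

on positive integers. Here $n=n\cdot n$ defines the constant one, and multiplication by one expresses equality.

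The system has unknowns $a$ and $c$, and unknowns $p_i,q_i,b_i$ for each variable $n_i$. Its inequalities are

$$a>\mathrm{id},\qquad c^3>a^2,\tag{8}$$

$$g>\mathrm{id}\quad\text{and}\quad ag>ga\qquad\text{for each }g\in\{c,p_i,q_i,b_i\},\tag{9}$$

$$q_i>cp_i,\qquad b_ip_i>q_ib_i.\tag{10}$$

For each condition $n_k=n_i+n_j$ we add

$$aq_k^5>p_i^5p_j^5,\qquad aq_i^5q_j^5>p_k^5.\tag{11}$$

For each condition $n_k=n_in_j$ we add two new unknowns $h,h'$ and

$$ha>p_ih,\qquad aq_k^2h>hp_j^2,\qquad q_ih'>h'a,\qquad ah'q_j^2>p_k^2h'.\tag{12}$$

Steps 1–3 turn a solution of this system into an integer solution. Step 4 proves the converse.

*Step 1: Translation numbers.* Conjugate a solution so that $a(v)=v+1$.

Let $F:\mathbb R\to\mathbb R$ be nondecreasing and commute with $a$. It need not be continuous. For each integer $t\ge1$, the supremum and infimum of $F^t-\mathrm{id}$ differ by at most one. The suprema are subadditive in $t$ and the infima are superadditive. Hence the translation number $\tau(F)=\lim_tF^t(0)/t$ exists, and

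$$|F^t(v)-v-t\tau(F)|\le1\qquad\text{for all }v\text{ and }t\ge1.\tag{13}$$

It is monotone in $F$ and satisfies $\tau(F^t)=t\tau(F)$ and $\tau(aF)=\tau(F)+1$.

Let $\mathcal D$ be the set of $g\in\mathcal G$ such that $ga\le ag$ and $g-\mathrm{id}$ is bounded below. It is closed under composition, and it contains $a^{\pm1}$ and all the maps in (9). For $g\in\mathcal D$, the maps $g_{(n)}=a^{-n}ga^n$ decrease pointwise as $n\to\infty$ to a finite limit $\bar g\le g$. This limit is nondecreasing and commutes with $a$.

The operation $g\mapsto\bar g$ preserves weak inequalities. It also preserves products. Indeed, for $g,g'\in\mathcal D$ and $n\ge l$,

$$\bar g\bar g'\le(gg')_{(n)}=g_{(n)}g'_{(n)}\le g_{(l)}g'_{(n)}.$$

Let $n\to\infty$, using the continuity of $g_{(l)}$, and then let $l\to\infty$. This gives $\overline{gg'}=\bar g\bar g'$.

Write $\tau(g)=\tau(\bar g)$. By (13), $g(v)\ge v+\tau(g)-1$ for every $v$. For large $v$,

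$$g(v)\le\lceil v\rceil+g_{(\lceil v\rceil)}(0)\le v+\tau(g)+3.$$

Write $g\preceq g'$ if $g(v)\le g'(v)$ for all sufficiently large $v$. Composition with elements of $\mathcal G$ on either side preserves this relation. Applying the last two bounds to $g^t$, we obtain, for $g\in\mathcal D$ with $\tau(g)$ an integer,

$$a^{t\tau(g)-1}\preceq g^t\preceq a^{t\tau(g)+3}\qquad\text{for all }t\ge1.\tag{14}$$

*Step 2: Integrality.* Fix $i$ and omit it from the notation. By (8), $\tau(c)\ge2/3$. By (9) and (10), $\bar q\ge\bar c\bar p\ge\bar p$. Iterating the second inequality in (10) gives $\bar b\bar p^{\,t}\ge\bar q^{\,t}\bar b$. Since $\bar b-\mathrm{id}$ is bounded, these facts give $\tau(p)=\tau(q)$.

Suppose the common value is $l+\theta$, with $l$ an integer and $0<\theta<1$. Put $\tilde p=a^{-l}\bar p$ and $\tilde q=a^{-l}\bar q$. Both have translation number $\theta$, and $\tilde q\ge\bar c\tilde p$.

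If $\tilde p(v)\le v$ at some point, iteration would give $\theta\le0$. Therefore $\tilde p\ge\mathrm{id}$, so $\tilde q\ge\bar c$ and $\theta\ge2/3$.

If $\tilde q(v)\ge v+1$ at some point, iteration would give $\theta\ge1$. Therefore $\bar c\tilde p\le a$. By induction, $\bar c^{\,t}\tilde p^{\,t}\le a^t$, and (13) gives $\tau(c)+\theta\le1$. Thus $\theta\le1/3$, a contradiction.

Hence $n_i:=\tau(p_i)=\tau(q_i)$ is an integer. It is positive because $\bar q_i\ge\bar c\bar p_i\ge\bar c$.

*Step 3: Sums and products.* Pass to the limit maps in (11) and apply (13). This gives $5|n_k-n_i-n_j|\le4$, so $n_k=n_i+n_j$.

For a product condition, the first two inequalities in (12) and the bounds (14) give, for every $t\ge1$,

$$\begin{aligned}a^{t(2n_k+1)+3}&\succeq(aq_k^2)^t\succeq hp_j^{2t}h^{-1}\succeq ha^{2tn_j-1}h^{-1}\\&\succeq p_i^{2tn_j-1}\succeq a^{(2tn_j-1)n_i-1}.\end{aligned}$$

Comparing exponents as $t\to\infty$ yields $2n_k+1\ge2n_in_j$. The other two inequalities give

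$$\begin{aligned}a^{t(2n_k-1)-1}&\preceq(a^{-1}p_k^2)^t\preceq h'q_j^{2t}h'^{-1}\preceq h'a^{2tn_j+3}h'^{-1}\\&\preceq q_i^{2tn_j+3}\preceq a^{(2tn_j+3)n_i+3}.\end{aligned}$$

Hence $2n_k-1\le2n_in_j$. By integrality, $n_k=n_in_j$.

*Step 4: The converse.* Let positive integers $n_i$ satisfy the conditions, and let $\delta>0$ be small. Put $a(v)=v+1$ and $c(v)=v+3/4$. Let $S\in\mathcal G$ commute with $a$ and be affine on $[0,\delta]$ and $[\delta,1]$, with

$$S(0)=\delta-1,\qquad S(\delta)=0,\qquad S(1)=\delta.$$

On one period, $S-\mathrm{id}$ rises strictly from $\delta-1$ to $-\delta$ and falls strictly back. For $\delta<\gamma<1-\delta$, the map $S+\gamma$ therefore has exactly two fixed points per period. It moves points up on one of the intervening intervals and down on the other.

Any two such maps are conjugate by an element of $\mathcal G$ commuting with $a$. To construct it, match the fixed points, conjugate on each of the two intervals, and extend periodically. Choose such a $b$ with

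$$b\circ(S+2\delta)=(S+1-2\delta)\circ b.$$

After adding an integer to $b$, we have $b>\mathrm{id}$. Set

$$p_i=S+2\delta+n_i,\qquad q_i=S+1-3\delta+n_i,\qquad b_i=b.$$

Then $b_ip_i=q_ib_i+\delta$ and $q_i=cp_i+1/4-5\delta$. Also

$$v+3\delta\le p_i(v)\le v+n_i+\delta,\qquad q_i(v)\ge v+n_i-2\delta.$$

These bounds give (11) when $\delta<1/25$.

For a product condition, take $h(v)=(n_i+2\delta)v$ and $h'(v)=(n_i-3\delta)v$. The first and third inequalities in (12) hold with margin $\delta$. The second and fourth follow from

$$1+2n_k-4\delta>(n_i+2\delta)(2n_j+2\delta),$$

$$1+(n_i-3\delta)(2n_j-4\delta)>2n_k+2\delta,$$

which hold for small $\delta$ because $n_k=n_in_j$.

Every inequality now holds with a uniform positive margin, except that $ag=ga$ in (9). To make these strict, replace each $g\in\{c,p_i,q_i,b_i\}$ by $g\sigma$, where $\sigma(v)=v-\eta\arctan v$ and $0<\eta<1$. Since $\sigma a<a\sigma$, we have $(g\sigma)a<a(g\sigma)$.

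All the maps involved are uniformly continuous, and no inverses occur in (8)–(12). Each word therefore converges uniformly to its unperturbed value as $\eta\to0$. For small $\eta$, the other inequalities continue to hold. ■
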